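\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\GP}{\Gamma_{\mathrm{PIR}}}
\newcommand{\GR}{\Gamma_{\mathrm{RPIR}}}
\newcommand{\GB}{\Gamma_{\mathrm{BPIR}}}

\begin{document}

\title{On the Communication Complexity of Zero-Error Multi-round Private Information Retrieval from Byzantine Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the total communication, upload plus download, of private information retrieval (PIR) with zero error and perfect privacy from $N$ replicated databases, of which $B$ are byzantine and any $T$ may collude. In a single round, this is known to cost as much as fault-free PIR from $N-2B$ databases. We show that for $N>2B+T$ and every message length, any single-round fault-free scheme for $N-B$ databases yields a two-round byzantine scheme. The cost grows by a factor bounded in terms of $N$ alone, and privacy holds whatever the databases answer. The threshold is sharp: for $N\le 2B+T$, privacy in the presence of outdated replicas forces a download as large as all the messages together, in any number of rounds. If privacy is required only when the false answers depend on nothing beyond what the colluding databases know, the two-round reduction extends to all $N>2B$. In that model, three databases with one liar can deliver one bit out of $K$ with $K^{o(1)}$ communication in two rounds, while one round needs $K$ bits.
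\end{abstract}

\section{Introduction}
In private information retrieval (PIR), a user reads one of $K$ messages from $N$ replicated databases and hides its choice from any $T$ of them. Efficiency has been measured in two ways. Chor et al.\ \cite{chor} took one-bit messages and counted all communication, with the aim of making it far smaller than $K$. Sun and Jafar \cite{sj} let the message length grow and counted only the download. For $T=1$ they found the best ratio of message size to download, the capacity, to be
\begin{align}
C_{\text{PIR}}(N)=\Big(1+\frac1N+\cdots+\frac1{N^{K-1}}\Big)^{-1}. \nonumber
\end{align}

Faults lower the \emph{effective number} of databases. In robust PIR (RPIR), $B$ databases stay silent, and the effective number is $N-B$ \cite{bs,sjrobust}. In byzantine PIR (BPIR), $B$ databases answer arbitrarily, and with one round and zero error the effective number is $N-2B$ \cite{bu}. For symmetric PIR, Wang, Sun and Skoglund \cite{wss} recovered $N-B$ by weakening the adversary and accepting a small probability of error. Yao, Liu and Kang \cite{ylk} showed that interaction recovers it with no error. For $T=1$ and $N>2B$, their scheme takes up to $B+1$ rounds and has rate
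\begin{align}
\frac{N-B}{N}\,C_{\text{PIR}}(N-B). \label{eq:ylk}
\end{align}

The gain in \cite{ylk} rests on amortization. To expose a liar, the user downloads one block of \emph{every} message. This is negligible for very long messages, but for one-bit messages it is the whole content of a database. In the one-bit regime, zero-error single-round schemes were given in \cite{bs,kur}, and Eriguchi, Kurosawa and Nuida \cite{ekn22} proved that the loss of $2B$ databases is unavoidable. Writing $\Gamma^1$ for the least single-round communication, they showed that for fixed $N$ and growing $K$,
\begin{align}
\GB^1(N)=\Theta\big(\GP^1(N-2B)\big). \label{eq:ekn}
\end{align}
They reached $N-B$ by allowing a probability of error, and their later compilers \cite{ekn24}, which include an interactive one, allow errors too. This leaves the question of whether the gain found in \cite{ylk} is a feature of interaction itself or only of long messages.

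Interaction also raises a privacy question. Later queries react to earlier answers, so the user may carry information from a byzantine database to a curious one. The false answers in \cite{ylk} are fixed strings. The answers of a database with an outdated copy of the messages, by contrast, depend on the query it received.

In this paper, we answer both questions. For $N>2B+T$, we convert any single-round scheme for $N-B$ databases into a two-round zero-error BPIR scheme, with constant overhead for fixed $N$ and with no amortization. The queries seen by any $T$ databases have a distribution that no answers can influence. For $N\le 2B+T$, we show that outdated copies already rule out every nontrivial scheme. Under the fixed-string attacks of \cite{ylk}, and under the usual cryptographic adversary, we extend the conversion to all $N>2B$. Finally, for $N>2B+T$ we give a second conversion. It starts from a robust scheme for $K^{1+\epsilon}$ messages, has overhead polynomial in $N$ and $\log K$, and also accepts interactive schemes that stay private under arbitrary answers.

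Our main tool is a family of correlated challenges. Any $T$ of them are independent and uniform, yet together they expose a lie with certainty. The other ingredients have precedents. Finding conflicts by sending one query to several servers is used in \cite{ekn24}, and is related to dispute control \cite{bh}. Random curves come from \cite{bf}, and choosing from a list of polynomials by a further evaluation from \cite{stv}. Privacy against curious parties in the presence of separate malicious ones is studied for secure computation in \cite{aop}, where the quantity $2B+T$ also appears. Interaction is known to improve thresholds in perfectly secure message transmission \cite{ddwy}, but there an honest sender knows what every channel should carry. In PIR, no party knows all the correct answers.

\section{System Model}
Each of $N$ databases stores $W=(W_1,\dots,W_K)$, where $W_k\in\{0,1\}^L$ and $K\ge2$. We take $B,T\ge1$, and logarithms are to base 2. The user has an index $\theta\in[K]$ and private coins from a finite probability space.

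In Round $m\in[M]$, the user sends Database $n$ a query $Q_{n,m}$, computed from $\theta$, the coins and the earlier answers. Queries are encoded in a prefix-free way, so that they can be concatenated. The correct answer is a function of $W$ and $Q_{n,1:m}$. Its length, possibly zero, is determined by $Q_{n,1:m}$. The \emph{cost} of a scheme is the largest total number of bits uploaded and downloaded, over all indices, coins and answers.

An \emph{attack} consists of a set $\cB\subseteq[N]$ and a rule for replacing the answers of $\cB$. The rule may use $W$, $\theta$ and all queries sent so far to all databases. Replacements are truncated or filled with zeros to the prescribed length. Randomized attacks are mixtures of these and need no separate treatment. A \emph{BPIR scheme} must have zero error: it outputs $W_\theta$ for every $W$, every $\theta$, every value of the coins and every attack with $|\cB|\le B$.

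The \emph{view} of a set $\cT\subseteq[N]$ is $V_\cT=Q_{\cT,1:M}$. We use three privacy requirements, each imposed for all $\cT$ with $|\cT|\le T$.
\begin{enumerate}
\item \emph{Full privacy.} The distribution of $V_\cT$ is the same for all $\theta$, all $W$ and all attacks, even those with $\cB=[N]$.
\item \emph{Basic privacy.} The distribution of $V_\cT$ does not depend on $\theta$, for every $W$ and every attack with $|\cB|\le B$ whose answers are functions of $W$ and of the queries received so far by $\cT$.
\item \emph{Stale-copy privacy.} The distribution of $V_\cT$ does not depend on $\theta$, for every $W$ and every attack in which at most $B$ databases give the correct answers for another fixed content $W'$.
\end{enumerate}
Basic privacy covers the fixed strings of \cite{ylk}. It also covers the usual cryptographic adversary, which sees the queries of $\cT$ and controls $\cB\subseteq\cT$. Full privacy implies the other two requirements. For $M=1$, all three are ordinary $T$-privacy.

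A \emph{group} is a set of $N-B$ databases, and $g=\binom NB$ is the number of groups. A group is \emph{honest} if it is disjoint from $\cB$. A scheme is \emph{robust} if the user obtains an estimate $\hat W_\cG$ for each group $\cG$, and $\hat W_\cG=W_\theta$ whenever $\cG$ is honest. For one round, this is the RPIR problem, with all $N$ answers counted in the cost.

We write $\GB^M(N,K,L)$ and $\GR^M(N,K,L)$ for the least costs of fully private $M$-round BPIR schemes and robust schemes. Likewise, $\GP^M(N',K,L)$ is the least cost of a fully private scheme on $N'$ databases that is \emph{fault-free}, i.e., required to decode only when all answers are correct. Thus $\GP^1$ is the usual communication complexity of $T$-private PIR. The superscript $\infty$ allows any finite number of rounds.

\section{Main Results}
Our first result is that a second round restores $N-B$ effective databases at every message length. Put $c=N^4g^2$.

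\begin{theorem}\label{th:main}
Let $\Pi$ be a single-round $T$-private fault-free scheme for $N-B$ databases.
\begin{enumerate}
\item[(a)] If $N>2B+T$, there is a two-round BPIR scheme with full privacy whose cost and download are at most $c$ times those of $\Pi$. In particular,
\begin{align}
\GB^2(N,K,L)\le c\,\GP^1(N-B,K,L). \label{eq:main}
\end{align}
\item[(b)] If $N>2B$, there is a two-round BPIR scheme with basic privacy whose cost and download are at most $c$ times those of $\Pi$.
\end{enumerate}
\end{theorem}

Neither the number $N-B$ nor the threshold $2B+T$ can be improved.

\begin{theorem}\label{th:conv}
The following hold for every number of rounds $M$.
\begin{enumerate}
\item[(a)] A BPIR scheme with basic privacy yields an $M$-round fault-free scheme for $N-B$ databases, of no larger cost, that is $T$-private under correct answers. Full privacy is preserved, so $\GP^M(N-B,K,L)\le\GB^M(N,K,L)$.
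\item[(b)] If $N\le2B+T$, every BPIR scheme with stale-copy privacy downloads at least $KL$ bits on average over uniform $W$, even when no database lies.
\end{enumerate}
\end{theorem}

Set against (\ref{eq:ylk}) and (\ref{eq:ekn}), these theorems give the following picture.
\begin{enumerate}
\item For $N>2B+T$, the effective number rises from $N-2B$ to $N-B$ with the upload counted, and two rounds suffice for every $B$.
\item For $2B<N\le2B+T$, the privacy requirement decides the outcome. With basic privacy and $B=T$, an honest majority suffices for communication sublinear in $K$, whereas a single round needs $N>3T$. With stale-copy privacy, the rate is at most $1/K$. For $N=2B+1$, $T=1$ and $K\ge3$, this is below (\ref{eq:ylk}), so the result of \cite{ylk} does not extend from fixed strings to outdated copies.
\item For $N\le2B$, no BPIR scheme exists, as noted in \cite{ylk}.
\end{enumerate}

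Theorem \ref{th:main} has two limitations: $c$ can be exponential in $N$, and $\Pi$ must have one round. The next theorem addresses both, at the price of slightly more messages.

\begin{theorem}\label{th:poly}
Let $N>2B+T$ and $0<\epsilon\le1$. Put $K'=\lfloor K^{1+\epsilon}\rfloor$ and $\phi=N^2(16T\log K)^{6/\epsilon}$. Then
\begin{align}
\GB^2(N,K,L)&\le\phi\,\GR^1(N,K',L), \label{eq:p1}\\
\GB^\infty(N,K,L)&\le\phi\,\GR^\infty(N,K',L) \label{eq:p2}\\
&\le g\phi\,\GP^\infty(N-B,K',L). \label{eq:p3}
\end{align}
\end{theorem}

Fix $N>2B+T$ and require full privacy. By (\ref{eq:p3}) and Theorem \ref{th:conv}(a), multi-round BPIR and multi-round fault-free PIR from $N-B$ databases then have the same complexity, up to a polylogarithmic factor and the change from $K$ to $K^{1+\epsilon}$. We do not determine the fault-free complexity itself. Even so, known bounds give unconditional separations between one round and two.

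\begin{corollary}\label{co:sep}
Let $L=T=1$ and fix $B$.
\begin{enumerate}
\item[(a)] For $N=2B+1$, single-round BPIR costs at least $K$ bits. Two rounds with basic privacy cost $2^{O((\log\log K)^2)}$ bits.
\item[(b)] For $N=2B+2$ and $O(1)$ downloaded bits, single-round BPIR needs $\Omega(K)$ upload. Two rounds with full privacy achieve $O(1)$ download and $K^{o(1)}$ upload.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The lower bound is Theorem \ref{th:conv}(b) with $M=1$. For the upper bound, apply Theorem \ref{th:main}(b) to the single-round two-database scheme of cost $2^{O((\log\log K)^2)}$ in the preprint \cite[Sec.~5]{psm}, which is perfectly correct and perfectly private. The earlier scheme of \cite{dg} already gives $K^{o(1)}$.

(b) In a single round, the coins and the correct answers of Databases 1 and 2 determine $W_\theta$. Otherwise, two contents with different values of $W_\theta$ could be confused by letting $B$ of the other databases answer for each. So we obtain a two-database scheme with answers of constant size, and any such scheme has queries of length $\Omega(K)$ \cite[Appendix B]{kdw}. For the upper bound, note that $N-B\ge3$. Apply Theorem \ref{th:main}(a) to the three-database scheme of \cite{efr}, which has answers of constant size and queries of length $2^{O(\sqrt{\log K\log\log K})}$.
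\end{proof}

For long messages, the overhead can be made additive.

\begin{corollary}\label{co:long}
If $N>2B+T$, then
\begin{align}
\GB^3(N,K,L)\le{}&\GR^1(N,K,L)\nonumber\\
&+gc\,\GP^1(N-B,KL,1).\nonumber
\end{align}
\end{corollary}

For fixed $N$, the last term is $O(\sqrt{KL})$ \cite{chor}. Suppose $T=1$ and $N\ge2B+2$, and apply the robust scheme of \cite{sjrobust} to every block of the messages with the same queries. As $L\to\infty$, Corollary \ref{co:long} then gives the rate (\ref{eq:ylk}) in three rounds with full privacy.

Theorems \ref{th:main} and \ref{th:poly} and Corollary \ref{co:long} are proved in Section \ref{sec:ach}, and Theorem \ref{th:conv} in Section \ref{sec:conv}.

\section{Achievability}\label{sec:ach}
The idea is as follows. Each group supplies an estimate of $W_\theta$, and at least one group is honest. It is therefore enough to decide between any two groups that disagree. The databases that lie in only one of the two groups answer first, in pairs that receive identical queries. The databases common to both groups answer second. Where the pairs agree, the common databases can complete a retrieval that counts for both groups. Where a pair disagrees, a common database can repeat its query, and must then contradict one of the two. The difficulty is to ensure that one of these events \emph{always} occurs, while revealing nothing about where the disagreements were.

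\subsection{Some Preliminaries}
The first lemma applies secret sharing \cite{shamir} to the event that a challenge fails.

\begin{lemma}[Correlated challenges]\label{le:couple}
Let $\Omega$ be a finite set whose size is divisible by $\kappa$, and let $E_1,\dots,E_n\subseteq\Omega$ satisfy $|E_i|\le|\Omega|/\kappa$. Assume that either $n=T+1$ and $\kappa=2$, or $n>T$ and $\kappa\ge n$ is a prime power. Then there are random variables $X_1,\dots,X_n\in\Omega$ such that any $T$ of them are independent and uniform, and in every outcome $X_i\in E_i$ holds for at most $T$ indices $i$.
\end{lemma}
\begin{proof}
We first draw labels $Y_1,\dots,Y_n\in\F_\kappa$. In the first case, they are uniform bits conditioned on having sum 1. In the second, they are the values, at $n$ distinct points, of a uniformly random monic polynomial of degree $T$. In both cases, any $T$ labels are independent and uniform, and at most $T$ labels are zero.

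For each $i$, partition $\Omega$ into $\kappa$ classes of equal size, indexed by $\F_\kappa$, with $E_i$ inside class $0$. Given the labels, draw the $X_i$ independently, with $X_i$ uniform in class $Y_i$. Then any $T$ of the $X_i$ are independent and uniform, and $X_i\in E_i$ implies $Y_i=0$.
\end{proof}

\begin{lemma}[Composition]\label{le:comp}
Suppose the user runs a fixed list of fully private schemes one after another, with fresh coins, on contents computed from $W$. Let the indices be functions of $\theta$ and of a random variable $Y$ drawn beforehand. Then for $|\cT|\le T$, the joint view of $\cT$ is independent of $Y$, and has the same distribution for all $\theta$, $W$ and attacks. The same holds for single-round schemes run in parallel.
\end{lemma}
\begin{proof}
Fix $\theta$, $W$, the attack, $Y$ and the coins of the earlier runs. This fixes the earlier views and the current index. The answers in the current run become functions of its own queries, so they form an attack on that run. By full privacy, the conditional distribution of the current view does not depend on anything we fixed. The claim follows by induction. In the single-round case, no query depends on any answer, so the order is immaterial.
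\end{proof}

Running a fault-free scheme on each group in turn gives a robust scheme. Hence Lemma \ref{le:comp} proves (\ref{eq:p3}).

\subsection{Example: $N=4$, $B=T=1$}
Here $\Pi$ is any three-database scheme. We show how to decide between $\cG=\{1,3,4\}$ and $\cG'=\{2,3,4\}$. The user generates four independent query triples $(a_j,b_j,c_j)$ of $\Pi$, all for the index $\theta$.

\textbf{Transmission in Round 1:} Databases 1 and 2 both receive $a_1,\dots,a_4$. We say that $j$ is disputed if their answers to $a_j$ differ.

\textbf{Transmission in Round 2:} the user picks $x\in\{1,2\}$ and $y\in\{3,4\}$. Database 3 receives $b_1,\dots,b_4$ with $b_x$ replaced by $a_x$. Database 4 receives $c_1,\dots,c_4$ with $c_y$ replaced by $a_y$. Table \ref{tab} shows one outcome.

\begin{table}[htbp]
\caption{Queries for comparing $\{1,3,4\}$ with $\{2,3,4\}$ when $(x,y)=(1,4)$}
\label{tab}
\begin{center}
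\begin{tabular}{|c|c|c|c|}
\hline
\multicolumn{2}{|c|}{Round 1}&\multicolumn{2}{c|}{Round 2}\\
\hline
DB1&DB2&DB3&DB4\\
\hline
$a_1$&$a_1$&$\boldsymbol{a_1}$&$c_1$\\
$a_2$&$a_2$&$b_2$&$c_2$\\
\hline
$a_3$&$a_3$&$b_3$&$c_3$\\
$a_4$&$a_4$&$b_4$&$\boldsymbol{a_4}$\\
\hline
\end{tabular}
\end{center}
\end{table}

The joint distribution of $(x,y)$ depends on the disputes.

\noindent 1) One of the sets $\{1,2\}$ and $\{3,4\}$ has no dispute. The user picks $x$ and $y$ independently and uniformly. One triple in that set is left intact, and both groups give the same three answers to it. The value decoded from them is correct if either group is honest.

\noindent 2) Both sets have a dispute, say at $1$ and at $3$. The user picks $(x,y)=(1,4)$ or $(2,3)$ with equal probability. Either way, Database 3 or 4 answers a disputed query. It contradicts Database 1 or 2, which shows that the corresponding group is not honest.

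In both cases, $x$ alone and $y$ alone are uniform given everything in Round 1. Each database sees one query from each triple, so it learns nothing about $\theta$ or the disputes.

\subsection{General Scheme}\label{sec:gen}
We now prove Theorem \ref{th:main}(a). Let $\Pi$ have cost $\Gamma$ and largest download $\delta$, so that $1\le\delta\le\Gamma$. Fill every answer of $\Pi$ with zeros to length $\delta$, and let its decoder return some $L$-bit string on every input. A \emph{copy} is an independent sample $(u_1,\dots,u_{N-B})$ of the queries of $\Pi$ for the index $\theta$. A database \emph{plays role $r$} in a copy if it is sent $(r,u_r)$ and asked for the answer that the $r$-th database of $\Pi$ would give.

For each unordered pair of distinct groups $\cG,\cG'$, the user holds a \emph{comparison}. Let $d=|\cG\setminus\cG'|$, so that $1\le d\le B$. Match the members of $\cG\setminus\cG'$ with those of $\cG'\setminus\cG$, and assign role $r\in[d]$ to the $r$-th matched pair. Assign the roles $d+1,\dots,N-B$ to the members of $\cG\cap\cG'$, one each, as their \emph{home roles}. Since
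\begin{align}
|\cG\cap\cG'|\ge N-2B\ge T+1, \nonumber
\end{align}
we can name $T+1$ of these members \emph{referees}. Each referee owns $2d$ \emph{blocks}, and each block consists of two copies. The comparison thus has $4d(T+1)$ copies of its own. All these assignments are fixed in advance, and all comparisons run in parallel.

\textbf{Transmission in Round 1:} each group $\cG$ runs a separate copy of $\Pi$, from which the user decodes $\hat W_\cG$. In each comparison, both members of the $r$-th matched pair play role $r$ in every copy.

\textbf{Analyzing received data after Round 1:} role $r\in[d]$ of a copy is \emph{disputed} if its two answers differ. A copy is \emph{clean} if it has no disputed role. A \emph{challenge} for a referee is an element of
\begin{align}
\Omega=([2]\times[d])^{2d}. \nonumber
\end{align}
In each block that the referee owns, it selects one copy and one role in $[d]$. The user draws the $T+1$ challenges of each comparison with fresh coins, as follows.

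\noindent\emph{Case 1: some block consists of two clean copies.} The challenges are independent and uniform.

\noindent\emph{Case 2: every block contains a disputed role.} Let $E_i$ be the set of challenges for the $i$-th referee that select no disputed role. In each block, at least one of the $2d$ choices is disputed, so
\begin{align}
\frac{|E_i|}{|\Omega|}\le\Big(1-\frac1{2d}\Big)^{2d}<\frac12. \nonumber
\end{align}
As $|\Omega|$ is even, the user can draw the challenges by Lemma \ref{le:couple} with $n=T+1$ and $\kappa=2$. Then at least one referee always selects a disputed role.

\textbf{Transmission in Round 2:} in each copy selected by its own challenge, a referee plays the selected role instead of its home role. Apart from this, every member of $\cG\cap\cG'$ plays its home role in every copy of the comparison.

\textbf{Analyzing received data after Round 2:} in Case 1, take a block of two clean copies, and in it the copy that the owner did not select. All members of $\cG\cap\cG'$ play their home roles there, and all matched pairs agree. So $\cG$ and $\cG'$ have supplied the same complete set of answers to this copy. The user decodes a value from it, and discards each of $\cG,\cG'$ whose estimate differs from that value.

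In Case 2, take a disputed role of a copy that was also played by a referee. The user discards $\cG$ if the referee's answer differs from that of the matched member of $\cG\setminus\cG'$, and treats $\cG'$ in the same way.

\textbf{Final decoding:} the user outputs the estimate of any group that was never discarded.

An honest group is never discarded. In Case 1, its estimate and the decoded value both equal $W_\theta$. In Case 2, two of its members answer the same query correctly. On the other hand, if $\hat W_\cG\ne\hat W_{\cG'}$, their comparison discards at least one of the two groups. In Case 1, the two estimates cannot both equal the decoded value. In Case 2, the referee cannot agree with two different answers. When $|\cB|\le B$, an honest group exists and survives, and every surviving group shares its estimate $W_\theta$. Thus the scheme has zero error.

\textbf{Privacy:} fix $\theta$, $W$, any attack, and $\cT$ with $|\cT|\le T$. Let $\rho$ denote the coins of all copies, and let $X_\cT$ list the challenges of the referees in $\cT$, over all comparisons. The value of $\rho$ determines all of Round 1, including the false answers. Given $\rho$, the list $X_\cT$ is uniform, because comparisons use independent coins and in both cases any $T$ challenges are independent and uniform. Hence $X_\cT$ is uniform and independent of $\rho$.

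Now condition on $X_\cT$. This fixes the roles played by members of $\cT$, and does not change the distribution of the copies. Each database plays at most one role in each copy, so $\cT$ sees a fixed set of at most $T$ queries from each. The copies are independent and $\Pi$ is $T$-private. The distribution of $V_\cT$ therefore does not depend on $\theta$, $W$ or the attack.

\textbf{Cost:} since $2B+(T+1)\le N$, the number of copies is at most
\begin{align}
g+\binom g2\,4B(T+1)\le2B(T+1)g^2\le N^2g^2/4. \nonumber
\end{align}
A role can be named with $N$ bits. So in each copy, each database exchanges at most $N+\Gamma+\delta\le(N+2)\Gamma$ bits, of which at most $\delta$ are downloaded. The cost is at most $c\Gamma$ and the download at most $c\delta$. This proves Theorem \ref{th:main}(a).

\subsection{Scheme for an Honest Majority}
To prove Theorem \ref{th:main}(b), we keep the estimates, the matched pairs and the home roles. Each comparison now has a single copy. As $N>2B$, the set $\cG\cap\cG'$ is nonempty, and we name one of its members the referee.

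\textbf{Transmission in Round 1:} the groups produce their estimates, and the matched pairs play their roles. In each comparison, each matched database is also sent an independent uniform $\delta$-bit \emph{mask}, which it must add to its answer. The user subtracts the masks before looking for disputes.

\textbf{Transmission in Round 2:} if the copy is clean, the members of $\cG\cap\cG'$ play their home roles. Otherwise, the referee plays the first disputed role, and the other members of $\cG\cap\cG'$ play none.

\textbf{Final decoding:} the user discards groups as in Case 1 when the copy is clean, and as in Case 2 otherwise. The proof of zero error is unchanged, and holds for all attacks with $|\cB|\le B$. There are at most $g^2$ copies, so the cost is at most $g^2N(N+3)\Gamma\le c\Gamma$ and the download is at most $c\delta$.

\textbf{Privacy:} fix $W$, $\cT$ and an attack allowed by basic privacy. Let $\rho$ be the coins of the copies and $\mu$ the masks sent to $\cT$. The first-round view $U$ of $\cT$ is determined by the copies and $\mu$. The \emph{error} of a matched database is its unmasked answer minus the correct answer in $\Pi$. A role is disputed exactly when its two errors differ.

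For a database outside $\cB$, the error is zero. For a database in $\cB\cap\cT$, it is a function of $U$. For a database in $\cB\setminus\cT$, the transmitted string is a function of $U$, while the mask is uniform and independent of $(\rho,\mu)$. So the list $Z$ of errors of this last kind is uniform and independent of $(\rho,\mu)$. The disputes are a function of $(U,Z)$, and this function does not involve $\theta$.

Fix a value $z$ of $Z$ and a view $v$. The first-round part of $v$, together with $z$, determines the disputes and hence the roles that $\cT$ plays in both rounds. These are at most $T$ roles in each copy. If they disagree with the roles recorded in $v$, then $\Pr(V_\cT=v\mid Z=z)=0$ for every $\theta$. Otherwise, given $Z=z$, the event $V_\cT=v$ says exactly that $\mu$ and the queries of these roles take the values recorded in $v$. By the independence of the copies and the $T$-privacy of $\Pi$, its probability does not depend on $\theta$. Averaging over $z$ proves Theorem \ref{th:main}(b).

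\subsection{Scheme with Polynomial Overhead}
We next prove (\ref{eq:p1}) and (\ref{eq:p2}). Take a fully private robust scheme for $K'$ messages. Its cost $\Gamma$ is at least $L$. Put $\tau=16T\log K$. If $K<\tau^{1/\epsilon}$, the user downloads $W$ from every database and takes the majority, at cost $NKL\le\phi\Gamma$. Otherwise, let
\begin{align}
\nu=\Big\lfloor\frac{\epsilon\log K}{\log\tau}\Big\rfloor\ge1,\qquad h=\lceil K^{1/\nu}\rceil\ge2, \nonumber
\end{align}
and let $q$ be the least power of two with $q\ge4T\nu h$. Then $q\le16T\nu K^{1/\nu}\le\tau K^{1/\nu}$. Also $\tau^\nu\le K^\epsilon$ and $K^{1/\nu}\le\tau^{2/\epsilon}$. Hence
\begin{align}
q^\nu\le K',\qquad q\le\tau^{3/\epsilon}. \label{eq:q}
\end{align}

Fix an $h$-element set $A\subseteq\F_q$ and distinct points $z_1,\dots,z_K\in A^\nu$. Let $F:\F_q^\nu\to\F_q^L$ be the polynomial map, of degree less than $h$ in each variable, that equals $W_k$ at $z_k$ and vanishes on the rest of $A^\nu$. Written in binary, the values of $F$ form $\log q$ tables, each with $q^\nu$ messages of $L$ bits. Every database can compute these tables and extend them with zeros to $K'$ messages. One value of $F$ can thus be retrieved by $\log q$ runs of the robust scheme.

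\textbf{Transmission in Phase 1:} the user draws $s=3N$ curves
\begin{align}
\gamma_j(x)=z_\theta+\sum_{t=1}^Tv_{j,t}\,x^t,\qquad j\in[s], \nonumber
\end{align}
where the $v_{j,t}\in\F_q^\nu$ are independent and uniform. Each $F\circ\gamma_j$ has degree at most $\Delta=T\nu(h-1)$, and $\Delta+1\le q/4$. With the robust scheme, the user retrieves $F(\gamma_j(x))$ for every $j$ and for $\Delta+1$ fixed values of $x$. The runs are parallel if that scheme has one round, and sequential otherwise.

\textbf{Analyzing received data after Phase 1:} interpolating the estimates of a group $\cG$ gives polynomials $p_{\cG,1},\dots,p_{\cG,s}$ of degree at most $\Delta$. Call $\cG$ a \emph{candidate} if they have a common value at $0$, and denote that value by $\hat W_\cG$. An honest group is a candidate, with $p_{\cG,j}=F\circ\gamma_j$ and $\hat W_\cG=W_\theta$.

Fix $S\subseteq\F_q\setminus\{0\}$ with $|S|=q/2$, and let $\Omega=S^s$. Let $E$ be the set of $\lambda\in\Omega$ for which there are candidates $\cG,\cG'$ with $\hat W_\cG\ne\hat W_{\cG'}$ and
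\begin{align}
p_{\cG,j}(\lambda_j)=p_{\cG',j}(\lambda_j)\quad\text{for all }j\in[s]. \nonumber
\end{align}
For two such candidates and each $j$, the two polynomials differ at $0$, so they agree on at most $\Delta<|S|/2$ points. There are at most $4^N$ pairs of candidates, which gives $|E|/|\Omega|\le4^N2^{-s}=2^{-N}$. Since $2^N$ divides $|\Omega|$, Lemma \ref{le:couple} applies with $n=N$, $\kappa=2^N$ and all $E_i=E$. The user draws $\lambda^{(1)},\dots,\lambda^{(N)}$ accordingly.

\textbf{Transmission in Phase 2:} in one further round, Database $n$ receives the points $\gamma_j(\lambda_j^{(n)})$, $j\in[s]$, and is asked for the values of $F$ there.

\textbf{Final decoding:} Database $n$ \emph{supports} a candidate $\cG$ if its $j$-th answer is $p_{\cG,j}(\lambda^{(n)}_j)$ for all $j$. The user outputs $\hat W_\cG$ for a candidate with at least $N-B$ supporters. An honest group has that many. If $\hat W_\cG\ne W_\theta$, then any supporter $n\notin\cB$ of $\cG$ also supports an honest group, so $\lambda^{(n)}\in E$. Such a candidate has at most $B+T<N-B$ supporters. The output is therefore always correct.

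\textbf{Privacy:} by Lemma \ref{le:comp}, the view of $\cT$ in Phase 1 has a fixed distribution and is independent of the curves. By Lemma \ref{le:couple}, $(\lambda^{(n)})_{n\in\cT}$ is uniform given the curves and all of Phase 1. These three objects are thus mutually independent. Given $(\lambda^{(n)})_{n\in\cT}$, Phase 2 shows $\cT$ each curve at no more than $T$ distinct nonzero arguments. The values at distinct arguments are independent and uniform in $\F_q^\nu$, whatever $z_\theta$ is. This gives full privacy.

\textbf{Cost:} Phase 1 has $s(\Delta+1)\log q\le Nq\log q$ runs. Phase 2 uses $3N^2(\nu+L)\log q$ bits. This is at most $N^2q\,\Gamma\log q$, because $\nu+L\le2\nu\Gamma$ and $q\ge8\nu$. The total is at most $2N^2q\,\Gamma\log q\le N^2q^2\Gamma$, which is at most $\phi\Gamma$ by (\ref{eq:q}). This proves Theorem \ref{th:poly}.

\subsection{Long Messages}
To prove Corollary \ref{co:long}, run a single-round robust scheme in Round 1. It gives at most $g$ distinct estimates, one of which is $W_\theta$. The user chooses $g$ bit positions, with repetition allowed, on which distinct estimates have distinct restrictions. This is possible because, as long as two distinct estimates agree on the chosen positions, one more position increases the number of distinct restrictions.

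In Rounds 2 and 3, the user treats $W$ as $KL$ one-bit messages and retrieves the chosen bits of $W_\theta$ by $g$ parallel runs of the scheme of Section \ref{sec:gen}. These bits single out the correct estimate, at the stated cost.

For privacy, condition on the coins of Round 1, which fixes the $g$ indices. The argument of Section \ref{sec:gen} treats all copies and comparisons together, and does not need the copies to share an index. So the view in Rounds 2 and 3 has a fixed conditional distribution. The view in Round 1 also has a fixed distribution, and full privacy follows.

\section{Converse}\label{sec:conv}
For Theorem \ref{th:conv}(a), delete $B$ databases, and let the user proceed as though they always answered with zeros. These answers form an attack allowed by basic privacy. When the other $N-B$ databases answer correctly, the user thus recovers $W_\theta$ and keeps $T$-privacy, at no greater cost. Every attack on the smaller system extends by these zero answers to an attack on the original one, so full privacy is inherited as well.

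For Theorem \ref{th:conv}(b), partition $[N]$ into sets $\cB_1,\cB_2,\cT$ with $|\cB_1|,|\cB_2|\le B$ and $|\cT|\le T$. For contents $w\ne w'$, let $\mathcal A(w,w')$ be the scenario in which the true content is $w$ and $\cB_1$ answers according to $w'$. Call a view of $\cT$ \emph{blind} if all the correct answers to it are the same for $w$ and for $w'$.

\emph{Step 1: in $\mathcal A(w,w')$, the view is never blind, whatever the index.} First take $\theta$ with $w_\theta\ne w'_\theta$, and suppose that some value of the coins gives a blind view. Use the same index and coins in the scenario where the true content is $w'$ and $\cB_2$ answers according to $w$. In both scenarios, $\cB_1$ answers for $w'$ and $\cB_2$ answers for $w$. By blindness and induction on the rounds, the queries and the answers of $\cT$ also coincide. The user gives the same output in both scenarios, which contradicts zero error. So a blind view has probability zero for this $\theta$. By stale-copy privacy, it has probability zero for every index.

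\emph{Step 2: the correct answers determine the whole content.} Fix any index and any value of the coins that has positive probability. Suppose the executions without faults on $w$ and on $w'\ne w$ give the same answers, and hence the same queries. Then $\mathcal A(w,w')$ produces this same execution, and the view of $\cT$ in it is blind. This contradicts Step 1.

For the fixed index and coins, the concatenated answers are thus an injective encoding of $W$. The encoding is prefix-free, since the length of each answer is determined by the answers before it. By Kraft's inequality, its average length over the $2^{KL}$ contents is at least $KL$. This proves Theorem \ref{th:conv}.

\section{Conclusion}
The gain from $N-2B$ to $N-B$ effective databases needs neither long messages nor a probability of error. For fixed $N$, two rounds match any single-round fault-free scheme on $N-B$ databases within a constant factor of total communication. This holds with basic privacy when $N>2B$, and with full privacy when $N>2B+T$. For $N\le2B+T$, outdated copies alone force a download of $KL$ bits. It remains open whether a constant factor also suffices when the fault-free scheme is interactive, and whether overhead polynomial in $N$ is possible from every robust scheme under basic privacy when $2B<N\le2B+T$.

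\end{document}
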